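# On testing maximality of k-clubs of a fixed shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-club is a set of vertices that induces a subgraph of diameter at most $k$. Deciding whether a given $k$-club lies in a larger one is NP-complete for every $k\ge2$, but the known reduction uses a club that grows with the instance. We ask what happens when the subgraph induced by the club, its *shape*, is fixed. For $k=2$ we obtain a complete dichotomy: the problem is polynomial-time solvable if the complement of the shape is a disjoint union of stars, and NP-complete otherwise. For every $k\ge2$, it is polynomial-time solvable for all shapes on at most $k+2$ vertices except one tree, for which it is NP-complete. For $k=2$ this tree is the claw. We also classify the vertex-transitive shapes of diameter $k$. The symmetric even graphs, such as even cycles and hypercubes, are tractable, and all others give NP-complete problems. A classification of arbitrary shapes for $k\ge3$ remains open.

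*Keywords:* $k$-club; maximality testing; complexity dichotomy; antipodal vertices

## 1. Introduction

All graphs are finite, simple and undirected. For a graph $G=(V,E)$, we write $G[S]$ for the subgraph induced by $S\subseteq V$ and $d_G$ for distance in $G$. A standard relaxation of cliques in network analysis asks only that a group of vertices have small diameter [1,2].

**Definition 1.** A set $D\subseteq V$ is a *$k$-club* if $G[D]$ has diameter at most $k$. The graph $G[D]$ is the *shape* of $D$. An *extension* of $D$ is a $k$-club that properly contains $D$, and $D$ is *maximal* if it has no extension.

A clique that is not maximal can be enlarged by one vertex. A $k$-club may need many vertices at once, because new vertices supply short paths for one another. Mahdavi Pajouh and Balasundaram [3] proved that deciding whether a given $k$-club has an extension, a problem they call $k$-CMT, is NP-complete for every fixed $k\ge2$. In their reduction the club contains most of the graph. Is its size the source of the difficulty? For instance, is it hard to tell whether a given 5-cycle is a maximal 2-club?

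For a fixed graph $H$ of diameter at most $k$, let $k$-CMT$(H)$ be the restriction of $k$-CMT to clubs of shape $H$. This problem is in NP. We identify $D$ with $V(H)$ and write $d$ for distance in $H$.

**Definition 2.** For $a\in D$, let $F(a)=\{b\in D:d(a,b)=k\}$. The vertex $a$ is *peripheral* if $F(a)\ne\emptyset$. The graph $A(H)$ on $D$ joins the pairs at distance $k$. A peripheral vertex $a$ is a *pole* if $F(a)$ is a clique and
$$d(a,u)+d(u,b)=k\quad\text{for all } b\in F(a),\ u\in D\setminus F(a).$$
The shape $H$ is *tame* if every edge of $A(H)$ contains a pole.

**Definition 3.** The *broom* $B_k$ is the tree on $k+2$ vertices formed by a path $h_1,\dots,h_k$ and two further leaves adjacent to $h_1$. A graph of diameter $k$ is *symmetric even* if every vertex $a$ has a partner $\bar a$ with $d(a,u)+d(u,\bar a)=k$ for all $u$ (see [4,5]).

### 1.1. Previous work and our contributions

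Besides proving NP-completeness, the authors of [3] identified a class of host graphs $G$ on which maximality can be tested efficiently. Shahinpour and Butenko [6] gave a sufficient condition for maximality. Work on the maximum $k$-club problem has also mostly restricted the host graph, through graph classes [7] or structural parameters [8,9].

The closest work that fixes a shape is by Garvardt, Komusiewicz and Sommer [10]. They ask for a club of at least a given size containing a prescribed seed. For $k=2$ they prove W[1]-hardness for every fixed noncomplete seed shape. Their hardness comes from the size requirement, and it applies to shapes such as the 4-cycle for which we show maximality testing to be easy. We know of no earlier hardness result for maximality of clubs of bounded size.

We prove the following for fixed $k\ge2$.

- The problem 2-CMT$(H)$ is polynomial-time solvable if the complement of $H$ is a disjoint union of stars, and NP-complete otherwise (Corollary 1).
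- The problem $k$-CMT$(B_k)$ is NP-complete, and every other shape on at most $k+2$ vertices is polynomial-time solvable (Corollary 2).
- A vertex-transitive shape of diameter $k$ gives a polynomial-time solvable problem if it is symmetric even, and an NP-complete problem otherwise (Corollary 3).

Forcing vertices into an extension through unique short paths is an idea of [3]. Here a bounded number of vertices has to start the forcing. We also use cyclic lifts, as in voltage graphs [11], and a variant of the injective hull of Isbell [12] and Dress [13].

Sections 2 and 3 contain the hardness proofs, and Section 4 contains the algorithm. Section 5 combines them, and Section 6 concludes. We repeatedly use the fact that two vertices on a closed walk of length at most $2k+1$ are within distance $k$.

## 2. NP-completeness of maximality testing for 2-clubs of a fixed shape

All our reductions start from a 3-SAT formula $\varphi$ with $\mu$ clauses and $\nu$ variables, each clause having three distinct variables [14]. *Twins* are pairwise nonadjacent copies of a vertex that inherit its edges. A clause is represented by a class of three twins labeled by its literals. A variable is represented by a class of two twins labeled by the variable and its negation. A clause twin and a variable twin *conflict* if their labels are negations of each other. Thus $\varphi$ is satisfiable if and only if one twin can be selected from every class without a conflict.

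Single vertices and single edges count as stars.

**Theorem 1.** *If $H$ has diameter 2 and its complement has a component that is not a star, then 2-CMT$(H)$ is NP-complete.*

**Proof.** Let $Q$ be such a component. We build a graph $\Gamma$ in which every vertex has a *type* in $V(Q)$. We obtain $G$ from the disjoint union of $H$ and $\Gamma$ by joining each vertex of $\Gamma$ to its type. For nonempty $S\subseteq V(\Gamma)$, the set $D\cup S$ is a 2-club exactly when both of the following hold.

(P1) Every vertex of $S$ of type $t$ has a neighbor in $S$ of each type in $N_Q(t)$.

(P2) Any two vertices of $S$ of different types are adjacent or have a common neighbor in $S$.

We call such a set $S$ *closed*.

**Construction**

1. Let $N=3(\mu+\nu)$. A graph $R$ has a vertex $(t,i)$ of type $t$ for each $t\in V(Q)$ and $i\in\mathbb Z_N$. Vertices of one type form a *fiber*, and vertices with index $i$ form *block* $i$. Make each fiber a clique. For distinct types $t,t'$, join $(t,i)$ to $(t',i+\sigma(t,t'))$ for all $i$. The shifts satisfy $\sigma(t',t)=-\sigma(t,t')$ and are zero unless set below.
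2. If $Q$ has a cycle, choose an edge $st$ on a cycle and set $\sigma(s,t)=1$. Let $pq$ be another edge of $Q$.
3. If $Q$ is a tree, choose $s,t$ at distance 3 in $Q$. Set $\sigma(s,z)=1$ for $z\notin N_Q(s)\cup\{s\}$, and $\sigma(t,z)=1$ for $z\notin N_Q(t)\cup\{s,t\}$. Delete all edges $(s,i)(s,i+1)$. Let $pq$ be any edge of $Q$. In both cases $R$ is now defined, and $\sigma(p,q)=0$.
4. Assign the blocks $0,3,\dots,N-3$ bijectively to the clauses and variables. In each clause block replace the vertex of type $p$ by the twins of the clause. In each variable block replace the vertex of type $q$ by the twins of the variable.
5. For each clause twin $x$ in block $i$ and conflicting twin $y$ in block $j$, delete the edges $x(p,j)$ and $(q,i)y$. The result is $\Gamma$.

**Claim 1.** *Every closed set of $\Gamma$ meets every twin class. If $Q$ has a cycle, this holds for every nonempty set satisfying (P1).*

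*Proof.* Identifying twins maps edges of $\Gamma$ to edges of $R$ and preserves (P1) and (P2). So it suffices to show that a corresponding set $S$ in $R$ is all of $V(R)$.

Each vertex of $R$ has exactly one neighbor in every other fiber. The edges of $Q$ with shift zero form a connected spanning subgraph of $Q$, so (P1) makes $S$ a union of blocks. Suppose $S$ contains block $i$. If $Q$ has a cycle, then (P1) applied to $(s,i)$ gives block $i+1$.

If $Q$ is a tree, then $(s,i)$ and $(t,i)$ are nonadjacent and need a common neighbor. There is none of type $s$, since the edge $(s,i-1)(s,i)$ was deleted. One of type $t$ must be $(t,i+1)$. For any other type $z$, at least one of $\sigma(s,z),\sigma(t,z)$ equals 1, because $s$ and $t$ have no common neighbor in $Q$. Hence every common neighbor lies in block $i+1$. In both cases $S$ contains all blocks. □

**Claim 2.** *Conflicting twins are at distance at least 3 in $\Gamma$. A conflict-free selection, together with all vertices that are not twins, is closed.*

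*Proof.* Let $x$ in block $i$ and $y$ in block $j$ conflict as in Step 5. These blocks are at cyclic distance at least 3, and an edge between fibers changes the index by at most 1. So $x,y$ are nonadjacent, and their only possible common neighbors are $(p,j)$ and $(q,i)$. Step 5 excludes both.

A selection, together with the other vertices, induces a copy of $R$ with some edges inside fibers deleted. Thus (P1) holds. Let $x=(t,i)$ and $y=(t',j)$ be nonadjacent with $t\ne t'$, and put $\sigma=\sigma(t,t')$. They have a common neighbor unless both of the edges
$$(t,i)(t,j-\sigma)\quad\text{and}\quad(t',i+\sigma)(t',j)$$
are missing. These edges lie in different fibers and have the same index difference. Step 3 affects only one fiber and only differences $\pm1$, so both edges would have been deleted in Step 5.

In that case $\{t,t'\}=\{p,q\}$, and $i,j$ are a clause block and a variable block. There is only one conflicting pair between these two blocks. Both edges are missing only if both its members were selected. This proves (P2). □

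By Claims 1 and 2, a closed set exists if and only if $\varphi$ is satisfiable. The construction takes polynomial time, which proves Theorem 1. □

## 3. NP-completeness for larger k

### 3.1. The broom

**Theorem 2.** *For every fixed $k\ge2$, the problem $k$-CMT$(B_k)$ is NP-complete.*

**Proof.** The complement of $B_2$ contains a triangle, so Theorem 1 covers $k=2$. Let $k\ge3$. Denote the two further leaves of $B_k$ by $a,b$, and put $c=h_k$.

**Construction**

1. Build $\Gamma$ as in Section 2, taking $Q$ to be the triangle on $\{a,b,c\}$, with $(s,t)=(a,b)$ and $(p,q)=(a,c)$.
2. Join every vertex of type $c$ to $c$.
3. Add a path $b=b_0,b_1,\dots,b_{k-2}$, and join $b_{k-2}$ to every vertex of type $b$.
4. For each vertex $x$ of type $a$, add a path $a=x_0,x_1,\dots,x_{k-1}=x$ with new inner vertices. This is the *stem* of $x$.

A path that leaves $D$ and returns to it has at least $k+1$ edges. A vertex of $\Gamma$ needs at least $k-1$ edges to reach $a$ or $b$.

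Let $D'$ be an extension. It contains an outside neighbor of $D$. The vertices $b_1$ and $x_1$ can reach $c$ within $k$ steps only through a vertex of type $c$, so $D'$ contains a vertex of type $c$. Let $S$ consist of the vertices of $\Gamma$ in $D'$, omitting those of type $a$ whose stems are not contained in $D'$. Consider $v\in S$.

- If $v$ has type $a$ or $b$, a path to $h_2$ that enters $D$ at $a$ or $b$ has length at least $k+1$. So $v$ must reach $c$ in two steps, and it has a neighbor of type $c$ in $S$.
- If $v$ has type $a$ or $c$, a path to $b$ that enters $D$ at $a$ or $c$ is too long. So $v$ has a neighbor of type $b$ in $S$.
- Likewise, if $v$ has type $b$ or $c$, it must reach $a$ through a neighbor of type $a$ and the whole stem of that neighbor. This neighbor lies in $S$.

Thus $S$ satisfies (P1), and by Claim 1 it meets every twin class.

Suppose $x,y\in S$ conflict, with $x$ of type $a$. A path from $x_1$ to $y$ that starts toward $a$ has length at least $1+d_G(a,y)\ge k+1$. One that starts along the stem has length at least $(k-2)+3$, by Claim 2. This is impossible because $x_1\in D'$. Hence $\varphi$ is satisfiable.

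Conversely, let $T$ be the closed set given by a conflict-free selection. Let $D'$ consist of $D$, $T$, the vertices $b_j$, and the stems of vertices in $T$. Every vertex of $T$ has neighbors in $T$ of both other types. Distances in $\Gamma[T]$ are at most 2 between different types, and hence at most 3 in general. So $G[D']$ has the following closed walks of length at most $2k+1$:

- a stem, continued through a vertex of type $c$ and back along $h_k,\dots,h_1$;
- the path $b_0,\dots,b_{k-2}$, continued through vertices of types $b$ and $c$ and back along $h_k,\dots,h_1$;
- a stem, continued through a vertex of type $b$ and back along $b_{k-2},\dots,b_0,h_1$;
- any two stems, joined by a shortest path in $\Gamma[T]$.

In each of the first three kinds, any one of the vertices of $T$ can be prescribed. These walks cover all pairs in $D'$ except those of two kinds. A stem vertex outside $D$ is within $(k-2)+2$ of every vertex of $T$ of type $b$ or $c$. Two vertices of $T$ are within $3\le k$. Hence $D'$ is an extension. □

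### 3.2. Shapes in which every vertex is peripheral

**Theorem 3.** *Let $k\ge3$ be fixed, and let $H$ have diameter $k$. If every vertex of $H$ is peripheral and none is a pole, then $k$-CMT$(H)$ is NP-complete.*

We first give a way to add short paths between prescribed pairs. A *$Z$-path* is a path whose inner vertices all lie in $Z$.

**Lemma 1.** *Let $k\ge3$, and let $Y\subseteq O$ be finite sets. Let $\lambda$ assign a value in $\{k-1,k,k+1\}$ to each unordered pair of distinct elements of $O$, with $\lambda\le k$ on pairs meeting $Y$. In polynomial time one can build a graph on a disjoint union $O\cup Z$, with no edges inside $O$, such that:*

a. *the subgraph on $Z$ has diameter at most $k$;*

b. *every vertex of $Z$ has a $Z$-path of length at most $k$ to each $x\in O$, and of length at most $k-1$ if $x\in Y$;*

c. *a shortest $Z$-path between distinct $x,y\in O$ has length exactly $\lambda(x,y)$.*

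**Proof.** Put $r=\lfloor k/2\rfloor+1$, so that $2r-2\le k\le2r-1$ and $r\le k-1$. Let $\kappa(x)=k-1$ for $x\in Y$, and $\kappa(x)=k$ otherwise. Then $\lambda(x,y)\le\kappa(y)+1$.

Call an integer function $f$ on $O$ *valid* if $1\le f\le\kappa$, if $f(x)+f(y)\ge\lambda(x,y)$ for all $x\ne y$, and if at most two values of $f$ are below $r$. For valid $f$, define
$$f^*(x)=\min\Big\{f(x),\ \max\big\{r,\ \max_{y\ne x}(\lambda(x,y)-f(y))\big\}\Big\}.$$
Values below $r$ are unchanged, and the others remain at least $r$. Two values that are at least $r$ sum to at least $k+1$. Moreover, $f^*(x)\ge\lambda(x,y)-f(y)$ for all $y\ne x$. Hence $f^*$ is valid.

The function $f^*$ is determined by the values of $f$ below $r$ and their locations, so $f^{**}=f^*$. The formula also shows that $\|f^*-g^*\|_\infty\le\|f-g\|_\infty$.

Let $Z=\{f^*: f\text{ valid}\}$. It has $O(k^2|O|^2)$ elements, which can be listed by choosing the values below $r$ and setting the others to $\kappa$. Join distinct $f,g\in Z$ if $\|f-g\|_\infty\le1$. Join $f$ to $x\in O$ if $f(x)=1$.

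For (a), repeatedly raise all values by one, subject to the bound $\kappa$, and apply $*$. Each round stays in place or follows an edge. After $r-1$ rounds we reach the constant function $r$. So the diameter is at most $2r-2\le k$.

For (b), let $f\in Z$ and $f(x)\ge2$. Put $g(x)=f(x)-1$, and put $g(y)=\min\{f(y)+1,\kappa(y)\}$ for $y\ne x$. The inequalities on pairs are preserved, since $1+\kappa(y)\ge\lambda(x,y)$. At most one value of $f$ is at most $r-2$, since $2r-4<k-1$. So $g$ is valid. Now $g^*$ is adjacent to $f$, and $g^*(x)\le f(x)-1$. By induction, $f$ reaches $x$ within $f(x)\le\kappa(x)$ steps.

For (c), the first inner vertex $f$ of a $Z$-path from $x$ to $y$ has $f(y)\ge\lambda(x,y)-1$. The last has value 1 at $y$, and this value changes by at most one along each edge. So the length is at least $\lambda(x,y)$. Conversely, the function with $f(x)=1$, $f(y)=\lambda(x,y)-1$ and $f=\kappa$ elsewhere is valid. The vertex $f^*$ is adjacent to $x$ and reaches $y$ within $\lambda(x,y)-1$ steps. □

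**Proof of Theorem 3.** Call an edge $cc'$ of $A(H)$ *loose* if some $u\in D$ satisfies
$$d(c,u)\ge2,\qquad d(c',u)\ge2,\qquad d(c,u)+d(c',u)\ge k+1.\tag{1}$$

**Claim 3.** *Every component of $A(H)$ has a loose edge or two disjoint edges. For every $u\in D$, at least three vertices of $H$ are at distance at least $k-1$ from $u$.*

*Proof.* A component without two disjoint edges is a triangle or a star, and the edges of a triangle are loose. Consider a star with center $a$ and no loose edge, and let $b\in F(a)$. If $d(a,u)+d(u,b)>k$, then one of these distances is 1 and the other is $k$. Since $F(b)=\{a\}$, we get $u\in F(a)$ and $d(u,b)=1$. This makes $a$ a pole, a contradiction.

For the second statement, $F(u)$ is nonempty, so it suffices to find two vertices at distance $k-1$ from $u$. Suppose $v$ is the only one. Then $v$ is adjacent to all of $F(u)$ and separates $F(u)$ from the remaining vertices. A vertex of $F(v)$ would be at distance $k+1$ from $F(u)$, which is impossible. □

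**Construction**

1. For each $u\in D$, add a *port* $y_u$ adjacent to $u$. For each edge $ab$ of $A(H)$, join $y_a$ to $y_b$ by a new path of length $k-1$, called a *rail*. Perform Steps 2–5 separately for every component $Q$ of $A(H)$.
2. If $Q$ has a loose edge $cc'$, take $u$ as in (1) and put $u_1=u$. Let $i=\max\{2,k+1-d(c,u)\}$, so that $2\le i\le\min\{k-1,d(c',u)\}$. Let $x_0$ be the vertex at distance $i$ from $c$ along the rail of $cc'$.
3. Otherwise, take disjoint edges $cc',ee'$ of $Q$, and let $i=\lceil k/2\rceil$. Let $w,w'$ be the vertices of their rails at distance $i$ from $c,e$, respectively. Join $w$ to $w'$ by a new path of length $k$, the *bridge*. Let $x_0$ be the neighbor of $w$ on the bridge. Let $u_1$ be the vertex at distance $k-i$ from $c$ on a shortest $c$–$c'$ path in $H$.
4. By Claim 3, choose $p\notin\{c,c'\}$ with $d(u_1,p)\ge k-1$. Choose $p'\in F(p)$, a neighbor $q$ of $p$ with $d(q,p')=k-1$, and $q'\in F(q)$. These four vertices are distinct. Let $u_2=p,u_3,u_4,\dots$ run around the cyclic sequence $p,p',q,q'$, in a direction for which $u_3\ne u_1$. Then $d(u_j,u_{j+1})\ge k-1$ and $u_{j+2}\ne u_j$ for all $j\ge1$.

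   Put $M=4k(\mu+\nu+1)$. For $1\le j\le M$, add a vertex $x_j$ adjacent to $y_{u_j}$. Join $x_{j-1}$ to $x_j$ by a new path of length $k-2$, called *segment* $j$. The segments form the *chain* of $Q$. Let $G_0$ be the graph obtained after Steps 1–4 for all components.
5. Number the clauses and variables by $\ell=1,\dots,\mu+\nu$. Put $j=4k\ell+2$ for a clause and $j=4k\ell+4$ for a variable, so that $u_j=p$ or $u_j=q$, respectively. Replace the vertex of segment $j+1$ at distance $\lfloor k/2\rfloor-1$ from $x_j$ by the corresponding twins. Conflicts are considered only within one chain.
6. Let $O$ be the set of all vertices outside $D$ created so far, and let $Y$ be the set of ports. Set $\lambda=k+1$ on conflicting twins and on the pairs $w,w'$. Set $\lambda(x,y_u)=k-1$ if $d_{G_0}(x,u)>k$, treating a twin as the vertex it replaces. Set $\lambda=k$ on all other pairs. Add the graph from Lemma 1 to obtain $G$.

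The construction takes polynomial time. Steps 2 and 3 ensure the following.

(2) Every path from $x_0$ to $u_1$ that enters $D$ directly along the rail of $cc'$ has length greater than $k$.

A $Z$-path of length $k-1$ between vertices of $O$ is a *link*. Every port is within distance $k$ of all of $D$ in $G_0$, so a link joins a port to a vertex that is not a port.

If a path of length at most $k$ between vertices of $O$ meets $Z$, it is either a $Z$-path or a link with one extra edge. A path avoiding $Z$ maps to a walk of the same length in $G_0$ when twins are identified. Such paths can therefore be analyzed in $G_0$.

**Claim 4.** *In $G-D$, every path between distinct ports has length at least $k-1$, with equality only for rails. If $x\in O$, $u\in D$ and $d_{G_0}(x,u)\le k$, then every $x$–$u$ path of length at most $k$ in $G$ avoids $Z$.*

*Proof.* A path between ports that meets $Z$ has length at least $k$, since no link joins two ports. In $G_0-D$, a path between ports contains a rail, a bridge or a whole segment. The ends of a segment are not ports, so the last two cases give length at least $k$.

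It follows that a path of length at most $k$ cannot leave $D$ and return. An $x$–$u$ path of this length thus starts with a path of length at most $k-1$ to a port. If it meets $Z$, that initial part is a link to $y_u$. This requires $d_{G_0}(x,u)>k$. □

**Claim 5.** *Every extension $D'$ meets all twin classes of some chain.*

*Proof.* The set $D'$ contains a port $y_a$. Let $b\in F(a)$. A path of length at most $k$ from $y_a$ to $b$ cannot enter $D$ at $a$. By Claim 4 it consists of the rail of $ab$ and the edge $y_bb$. Repeating this argument, $D'$ contains all rails of the component $Q$ containing $a$.

We next show that $x_0\in D'$. This is immediate if Step 2 was used. If Step 3 was used, then $w,w'\in D'$, and we show that the bridge is the only path of length at most $k$ between them.

If an inner vertex of a rail is farther than $k$ from some $u\in D$, then (1) holds for that rail. As $Q$ has no loose edge, no link ends at $w$ or $w'$. Since $\lambda(w,w')=k+1$, the path avoids $Z$. If it uses only part of the bridge, it also contains segment 1 and a port beyond it, and has more than $k$ edges. If it avoids the bridge, it follows the rails of $w$ and $w'$ to two distinct ports. Its length is then at least $2(i-1)+3>k$ if it meets $D$, and at least $2+(k-1)$ otherwise. Hence $x_0\in D'$.

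For $0\le j<M$, segment $j+1$ followed by $y_{u_{j+1}}$ and $u_{j+1}$ is a path of length $k$. We show that $G_0$ has no other path of length at most $k$ from $x_j$ to $u_{j+1}$. By Claim 4, such a path contains exactly one port $y_s$, which it reaches within $k-1$ steps.

For $j=0$, statement (2) leaves only the route through segment 1. For $j\ge1$, the path cannot begin with the edge to $y_{u_j}$, because $2+d(u_j,u_{j+1})>k$. It must therefore cross a segment and then step to the port, which forces $s=u_{j+1}$. Crossing segment $j$ would give $s=u_{j-1}$ if $j\ge2$, or $s\in\{c,c'\}$ if $j=1$. Step 4 excludes both.

By Claim 4, these short paths cannot be replaced by paths through $Z$. By induction, $D'$ contains every segment of the chain, up to the choice of twins. □

**Claim 6.** *Conflicting twins $z,z'$ are at distance greater than $k$ in $G$.*

*Proof.* Let $z$ be the clause twin. Since $\lambda(z,z')=k+1$, a short path meeting $Z$ would be a link from one twin to a port adjacent to the other. A twin is adjacent to a port only when $k=3$. In that case $z$ is adjacent to $y_p$, and $z'$ to $y_q$. As $pq$ is an edge of $H$, we have $d_{G_0}(z,q)\le3$ and $d_{G_0}(z',p)\le3$. So neither link exists.

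It remains to consider paths in $G_0$. Along the chain, $z$ and $z'$ are more than $k$ away from $x_1$ and from each other. A short path between them must therefore contain a port. Both are at distance at least $\lfloor k/2\rfloor$ from every port, so a path containing two ports has length at least $2\lfloor k/2\rfloor+2>k$.

If the path contains just one port, the neighbors of that port on the path are $x_j,x_{j'}$ with $j\equiv j'\pmod 4$. Their positions along the chain differ by a multiple of $4(k-2)$. The positions of $z,z'$ differ by an odd multiple of $2(k-2)$. So the path has length at least $2(k-2)+2>k$. □

By Claims 5 and 6, an extension yields a satisfying assignment. Conversely, given one, keep a conflict-free selection on every chain and all vertices that are not twins. The kept vertices outside $Z$ induce a copy of $G_0$. We check all pairs not contained in $D$.

- Pairs meeting $Z$ are within distance $k$ by Lemma 1(a,b).
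- Kept pairs in $O$ have $\lambda\le k$, except for the pairs $w,w'$, which are joined by bridges.
- A kept vertex of $O$ reaches each $u\in D$ within $k$ steps, either in the copy of $G_0$ or through a link to $y_u$.

The kept set is an extension, which proves Theorem 3. □

## 4. Shapes with a polynomial time algorithm for testing maximality

We use two kinds of small extension.

**Definition 4.** An *ear* is a path of length $L\ge2$ between distinct $s,t\in D$ whose inner vertices lie outside $D$. It is *good* if
$$L+d(s,u)+d(u,t)\le2k+1\quad\text{for all }u\in D.$$
A *fan* at a pole $a$ consists of a neighbor $w\notin D$ of $a$ and, for each $b\in F(a)$, a $w$–$b$ path of length at most $k$ with inner vertices outside $D$.

Adding a good ear to $D$ gives an extension, since the ear and any $u\in D$ lie on a closed walk of length at most $2k+1$.

Adding a fan also gives an extension. The path to $b$ and any $u\in D\setminus F(a)$ lie on such a closed walk through the edge $aw$, because $a$ is a pole. The paths to distinct $b,b'\in F(a)$ lie on one through the edge $bb'$.

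**Theorem 4.** *Let $k\ge2$, and suppose the shape of $D$ is tame or has at most two peripheral vertices. If $D$ is not maximal, it can be extended by a single vertex, a good ear or a fan. Consequently, maximality can be tested in polynomial time for these shapes, even when $k$ and the shape are part of the input.*

**Proof.** All three kinds of extension can be detected by breadth-first searches, since a shortest ear suffices for each pair of ends. It remains to prove the first statement.

Let $D'$ be an extension, and assume no single vertex extends $D$. Then only peripheral vertices have neighbors outside $D$. In particular, $H$ has peripheral vertices.

*Two peripheral vertices.* Call them $a,b$. Some $w\in D'\setminus D$ is adjacent to one of them, say $a$. If $G[D']$ had no ear, then $w$ could reach $b$ only through $a$, in at least $k+1$ steps. So let $P$ be a shortest ear in $G[D']$, of length $L$.

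Let $x$ be its inner vertex at distance $i$ from $a$ along $P$. Consider a shortest path in $G[D']$ from $x$ to $u\in D$. If its last entry into $D$ is at $a$, the part up to that entry has length at least $i$. Indeed, that part either has no earlier vertex in $D$, in which case we use the minimality of $P$, or contains a whole ear. The same reasoning applies at $b$. Hence
$$\min\{i+d(a,u),\ L-i+d(b,u)\}\le k\qquad(1\le i\le L-1).$$
If $L+d(a,u)+d(u,b)\ge2k+2$, then $i=k+1-d(a,u)$ lies in this range and violates the inequality. So $P$ is good.

*Tame shapes.* Call a triple *exceptional* if it consists of a pole $a$ and two distinct vertices of $F(a)$. The sum of its three distances is $2k+1$. We show that every other triple $s,t,u$ with $s$ peripheral has distance sum at most $2k$, allowing repeated vertices.

Choose a pole $a$ with $s\in\{a\}\cup F(a)$. Recall that $d(v,b)=k-d(a,v)$ for $b\in F(a)$ and $v\notin F(a)$. We count the members of the triple in $F(a)$.

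- If there are none, then $s=a$, and $d(t,u)\le2k-d(a,t)-d(a,u)$ by passing through $F(a)$.
- If there is one, and the others are $v,v'$, the sum is $2k-d(a,v)-d(a,v')+d(v,v')\le2k$.
- If there are two, say $b,b'$, and the third is $v$, the sum is $d(b,b')+2k-2d(a,v)$. This exceeds $2k$ only for an exceptional triple.
- If there are three, the sum is at most 3.

Thus an ear with ends $s,t$ is good if $L\le d(s,t)$. It is also good if $L=d(s,t)+1$, unless $s,t$ belong to an exceptional triple.

Assume there is no good ear. Then $d_G$ agrees with $d$ on $D$. Let $w\in D'\setminus D$ be adjacent to $s\in D$, and let $b\in F(s)$. A shortest $w$–$b$ path in $G[D']$ first meets $D$ at some $t$, after $\ell\ge1$ edges, where $\ell+d(t,b)\le k$. So $t\ne s$, and we obtain an ear from $s$ to $t$ of length
$$\ell+1\le k+1-d(t,b)\le d(s,t)+1.$$
As this ear is not good, equality holds and $s,t$ lie in an exceptional triple.

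If $s,t\in F(a)$ for a pole $a$, then $F(s)=\{a\}$. This gives $b=a$ and $d(t,b)=k$, contradicting $\ell\ge1$. Therefore $d(s,t)=k$, whence $\ell=k$ and $t=b$.

We have shown that for all such $w,s,b$, there is a $w$–$b$ path of length $k$ with inner vertices in $D'\setminus D$. In particular, both $s$ and $b$ have neighbors in $D'\setminus D$, and one of them is a pole. Applying the same conclusion to that pole and its neighbor gives a fan. □

## 5. Classification of shapes and bounded enumeration

**Corollary 1.** *Let $H$ have diameter at most 2. Then 2-CMT$(H)$ is polynomial-time solvable if the complement of $H$ is a disjoint union of stars, and NP-complete otherwise.*

**Proof.** For $k=2$, the graph $A(H)$ is the complement of $H$. If its components are stars, the center of each star with an edge is a pole. So $H$ is tame, and Theorem 4 applies. Otherwise Theorem 1 applies. □

**Corollary 2.** *Let $k\ge2$, and let $H$ have diameter at most $k$ and at most $k+2$ vertices. Then $k$-CMT$(H)$ is NP-complete if $H\cong B_k$, and polynomial-time solvable otherwise.*

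**Proof.** By Theorem 4 we may assume that $H$ has at least three peripheral vertices. Then it consists of a shortest path $v_0,\dots,v_k$ and a vertex $z$ with $d(z,v_j)=k$ for some $j$. Every neighbor $v_i$ of $z$ satisfies $|i-j|\ge k-1$. Also, $z$ is not adjacent to $v_0$ alone or to $v_k$ alone, since the diameter is $k$.

If $0<j<k$, these conditions force $k=2$ and $H\cong C_4$, which is tame. Otherwise we may assume $j=k$. If $z$ is adjacent to $v_0$ and $v_1$, then $v_k$ is a pole and $H$ is tame. If $z$ is adjacent to $v_1$ alone, then $H\cong B_k$, and Theorem 2 applies. □

**Corollary 3.** *Let $H$ be vertex-transitive of diameter $k\ge2$. Then $k$-CMT$(H)$ is polynomial-time solvable if $H$ is symmetric even, and NP-complete otherwise.*

**Proof.** In a symmetric even graph every vertex is a pole, so Theorem 4 applies. Conversely, suppose $a$ is a pole. Then $F(b)=\{a\}$ for $b\in F(a)$. By transitivity, every vertex is a pole with exactly one vertex at distance $k$, so $H$ is symmetric even.

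In the remaining case every vertex is peripheral and none is a pole. Theorem 3 applies for $k\ge3$. For $k=2$, the complement is not a union of stars, and Theorem 1 applies. □

In particular, maximality of a $k$-club is easy to test when it induces $C_{2k}$ or the $k$-dimensional cube. The problem is NP-complete when it induces $C_{2k+1}$.

These results also concern the bounded enumeration of [3, Section 5.2], which tries to enlarge a club by $1,2,3,\dots$ vertices. For the shapes of Theorem 4, it is enough to try up to $k|D|$ vertices. A good ear adds at most $2k-1$ vertices, and a fan adds at most $1+(k-1)|F(a)|$.

For the shapes of Theorems 1–3, no bound depending only on $k$ and $H$ is enough. A satisfiable formula with $\mu$ clauses yields a non-maximal club all of whose extensions add at least $\mu$ vertices. This conclusion needs no complexity assumption.

## 6. Conclusion

The hardness of testing maximality does not require a large club. It first appears at $k+2$ vertices, with the broom. We have classified all shapes for $k=2$ and all vertex-transitive shapes for every $k\ge2$.

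For $k\ge3$ the classification is incomplete. Apart from the broom, our results leave open the non-tame shapes that have at least three peripheral vertices and also have a pole or a non-peripheral vertex. Does every such shape give a problem that is either polynomial-time solvable or NP-complete? It would also be interesting to know whether tractability always coincides with a bound on the size of a smallest extension, as it does for all shapes classified here, assuming P ≠ NP.
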